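# What Is Lost by Ordering the Data? Inverse Density Weighted Expectations Under Adaptive Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider estimation of the integral of $E(y|x)$ over the unit interval when $y$ is bounded and each $x$ is drawn from an unknown density that may depend on all earlier outcomes. The densities are bounded above and away from zero and are uniformly Hölder with exponent $\beta$, while $E(y|x)$ is Hölder with exponent $\alpha\in(1/2,1]$. Sorting such data discards the order of arrival. We show that a uniformly root n consistent function of the sorted data exists if and only if $\beta>1/2$. In that case the ordered data estimator of Lewbel and Schennach (2007) is one, and its iid limiting distribution and standard error remain valid whenever the empirical distribution of $x$ has a nonrandom limit. For $\beta<1/2$ its worst case error is of order $n^{-\beta}$, and the best worst case error of any function of the sorted data is $n^{-(\alpha+\beta)/(2\alpha+1)}$, up to a logarithmic factor. A simple estimator that uses the order of arrival and a known lower bound on the densities is root n consistent for every $\beta$.

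JEL codes: C14, C22, C25, C90

Keywords: Semiparametric, Spacings, Adaptive Design, Feedback, Minimax Rate, Likelihood Principle.

## 1 Introduction

Given observations $(x_1,y_1),\ldots,(x_n,y_n)$ with $x_t\in[0,1]$, we wish to estimate

$$\theta=\int_0^1 g(x)\,dx,\qquad g(x)=E(y|x).\tag{1}$$

If $x$ has a positive density $f$, then $\theta=E[y/f(x)]$. Write $(x_{[i]},y_{[i]})$ for the observations sorted by $x$. Lewbel and Schennach (2007) proposed the "ordered data" estimators

$$\hat\theta=\sum_{i=1}^{n-1}\frac{y_{[i]}+y_{[i+1]}}{2}\,(x_{[i+1]}-x_{[i]}),\qquad \hat\theta_k=\sum_{i=1}^{n-k}y_{[i]}\,\frac{x_{[i+k]}-x_{[i]}}{k}.\tag{2}$$

For iid data these are root n consistent and asymptotically normal. The limiting variances are $3\sigma^2/2$ and $(1+1/k)\sigma^2$, where $\sigma^2=\int \mathrm{Var}(y|x)/f(x)\,dx$ is consistently estimated by

$$\hat\sigma^2=\frac n4\sum_{i=1}^{n-1}(y_{[i+1]}-y_{[i]})^2(x_{[i+1]}-x_{[i]})^2.\tag{3}$$

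Their examples include willingness to pay surveys, bioassay and destructive testing. In all three, the next $x$ is often chosen after looking at earlier responses. The estimators (2) seem well suited to this, because they do not require knowing how $x$ was chosen. However, they begin by sorting, which erases the order in which the observations arrived. We ask whether that order was needed.

There is a good reason to think it was not. For any given sampling rule, the likelihood for the law of $y$ given $x$ is a product over observations, so the sorted data are sufficient. Yet when the rule is unknown, the answer depends on the Hölder exponent $\beta$ of the densities from which the $x_t$ are drawn. Suppose $y$ is bounded, these densities are bounded above and away from zero, and $g$ has Hölder exponent $\alpha\in(1/2,1]$. We obtain the following worst case mean absolute errors.

| | $\beta>1/2$ | $0\le\beta<1/2$ |
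|---|---|---|
| Ordered data estimators (2), fixed $k$ | $n^{-1/2}$ | $n^{-\beta}$ |
| Best function of the sorted data | $n^{-1/2}$ | $n^{-(\alpha+\beta)/(2\alpha+1)}$, up to a logarithm |
| Best function of the unsorted data | $n^{-1/2}$ | $n^{-1/2}$ |

At $\beta=1/2$, root n estimation from the sorted data is also impossible.

Lewbel and Schennach assume that $f$ has a Hölder exponent strictly above $1/2$. With iid data this is not needed for the rate, and the multivariate estimators of Holzmann and Meister (2024) require no smoothness of $f$ at all. Under adaptive sampling, their assumption turns out to be exactly the condition under which sorting preserves the root n rate.

For some intuition, divide $[0,1]$ into $M$ cells. Halfway through the sample, the average residual in a cell is of order $\sqrt{M/n}$. The rule can then raise or lower the density in each cell by $M^{-\beta}$, according to the sign of that average. Inverse density weighting converts this into a bias of order $M^{1/2-\beta}/\sqrt n$, which grows with $M$ when $\beta<1/2$. One might try to detect the pattern and correct for it. But once the data are sorted, they look like an iid sample in which $g$ itself moves with the density. Such a $g$ is smooth enough as long as $\sqrt{M/n}\le M^{-\alpha}$, and the two explanations imply different values of $\theta$.

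Inverse density weighting has been studied for stationary weakly dependent data by Chu and Jacho-Chávez (2012), using a growing number of neighbors, and for Markov designs by Azaïs, Delyon and Portier (2018), using kernels. Our limit theorem keeps the spacings fixed and assumes no stationarity, mixing or Markov structure. It is closer in spirit to Lai and Wei (1982) and Melfi and Page (2000), who show that adaptivity does not affect finite dimensional problems if the design settles down. With a continuum of design points we find that settling down is not enough.

The bias of adaptively collected sample means is well known (e.g., Nie *et al.*, 2018). Remedies use the order of arrival (Deshpande *et al.*, 2018) or known assignment probabilities (Hadad *et al.*, 2021). Lattimore (2023) and Lin *et al.* (2023) show that adaptivity can raise estimation error in linear and kernel regression. We are not aware of an earlier result in which the attainable rate depends on whether the order of arrival is kept. The nearest analogue is Robins and Ritov (1997), where uniformly good estimation requires sampling probabilities that the likelihood ignores. In our problem those probabilities are never known, and what must be retained is the time index.

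Proofs are in the Appendix. The limit theorem uses the "soft local time" coupling of Popov and Teixeira (2015), together with an exact identity relating the spacings of an adaptive sample to those of a Poisson sample. The lower bound compares two priors, as in Tsybakov (2009, Ch. 2). It matches them by an imaginary shift of Gaussian variables, a device used for measurement error by Stefanski (1989).

## 2 Asymptotics

### 2.1 Main results

Let $\mathcal F_t$ be generated by the first $t$ observations and a random seed. Fix constants $0<c<1<C$ and $H>0$.

**Condition 1** *Given $\mathcal F_{t-1}$, $x_t$ has a density $f_t$ on $[0,1]$. Given $\mathcal F_{t-1}$ and $x_t$, $y_t$ has law $Q(\cdot|x_t)$ on $[-1,1]$, with mean $g(x_t)$ and variance $v(x_t)$.*

**Condition 2** *$c\le f_t\le C$ for all $t$.*

**Condition 3** *$|f_t(x)-f_t(x')|\le H|x-x'|^\beta$ for all $t$, where $0\le\beta\le1$.*

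**Condition 4** *$|g(x)-g(x')|\le H|x-x'|^\alpha$, where $1/2<\alpha\le1$.*

**Condition 5** *The empirical distribution of $x_1,\ldots,x_n$ converges weakly, in probability, to a nonrandom limit.*

We call the map from histories to densities the *rule*. It is unknown, may depend on $n$, and need not be continuous in past observations. Condition 3 restricts only the shape of each density, and it is vacuous when $\beta=0$ and $H\ge C$. If Conditions 1 through 3 hold for a larger filtration, they also hold for the one generated by the data, since the new conditional densities are averages of the old. Condition 5 is used only for limiting distributions.

**Theorem 1** *Fix $Q$ and $k$, and let Conditions 1 through 5 hold with $\beta>1/2$. Then the limit in Condition 5 has a positive continuous density $f$. With $\sigma^2=\int v/f$,*

$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}N(0,3\sigma^2/2),\qquad \sqrt n(\hat\theta_k-\theta)\xrightarrow{d}N(0,(1+1/k)\sigma^2),\qquad \hat\sigma^2\xrightarrow{p}\sigma^2.$$

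Thus the iid confidence intervals need no adjustment. This does not follow by conditioning on the $x$'s, because the spacing that multiplies $y_t$ is determined by later observations, which react to $y_t$.

To describe worst case behavior, let $\mathcal P_n$ be the set of all pairs of a law $Q$ and a rule that satisfy Conditions 1 through 4. For an estimator $T$ define

$$R_n(T)=\sup_{\mathcal P_n}E|T-\theta|.$$

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $c,C,H,\alpha,\beta$ and $k$.

**Theorem 2** *Let $T$ be $\hat\theta$, or $\hat\theta_k$ with $k$ fixed. Then $R_n(T)\asymp n^{-1/2}$ if $\beta>1/2$, and $R_n(T)\asymp n^{-\beta}$ if $0\le\beta<1/2$.*

In particular, bounds on the densities alone do not ensure consistency. The rule that causes the damage simply samples a little more often near earlier successes.

The next theorem shows that the threshold is not peculiar to spacings. Call $T$ *order free* if it is a function of the sorted data and, possibly, of independent randomization. This covers the usual kernel, series and nearest neighbor estimators, and their cross-fitted versions with randomly chosen folds. Let $R_n^*$ be the infimum of $R_n(T)$ over order free $T$.

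**Theorem 3** *(i) If $\beta>1/2$, then $R_n^*\asymp n^{-1/2}$.*

*(ii) If $\beta=1/2$, then $\sqrt{\ln n/n}\lesssim R_n^*\lesssim \ln n/\sqrt n$.*

*(iii) If $0\le\beta<1/2$, then*

$$n^{-\frac{\alpha+\beta}{2\alpha+1}}(\ln n)^{-\frac{1-2\beta}{4\alpha+2}}\lesssim R_n^*\lesssim n^{-\frac{\alpha+\beta}{2\alpha+1}}.$$

*The lower bounds hold even if $y$ is binary and the rule changes the density at most once. When $\beta>0$ they hold under the further restriction $\max_t\|f_t-1\|_\infty\le\epsilon_n$, for a certain sequence $\epsilon_n\to0$.*

The upper bounds are attained by averaging $y$ within each of about $n^{1/(2\alpha+1)}$ equal bins, and then averaging over bins. The last sentence of the theorem shows that convergence of the design, even uniform convergence to a known density, cannot replace smoothness.

There is no conflict with sufficiency. The sorted data are sufficient for $Q$ under each rule separately, but a single estimator must work for all rules, and the worst rule depends on $Q$.

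### 2.2 Extensions

#### 2.2.1 Using the order of arrival

Divide $[0,1]$ into $M=\lceil n/\ln^4n\rceil$ equal bins and set $q=\lfloor(1-1/\ln n)\,cn/M\rfloor$. Let $b_t=1$ if observation $t$ is among the first $q$ to arrive in its bin, and $b_t=0$ otherwise. Define

$$\check\theta=\frac1{Mq}\sum_{t=1}^nb_ty_t.\tag{4}$$

This estimator uses $c$ but not $\alpha$, $\beta$ or the rule.

**Theorem 4** *For every $\beta\in[0,1]$, $\sup_{\mathcal P_n}nE(\check\theta-\theta)^2\le1/c+o(1)$. If $Q$ is fixed and $v$ is continuous, then under Conditions 1, 2 and 4 alone,*

$$\sqrt n(\check\theta-\theta)\xrightarrow{d}N\Big(0,\;c^{-1}\int v\Big).$$

Hence the slow rates in Theorem 3 are due entirely to sorting. For $\beta\le1/2$, an estimator that throws away a fixed share of the observations has a faster worst case rate than every estimator that throws away only their order.

#### 2.2.2 Smoother regression functions

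For $\alpha>1$, read Condition 4 as bounding the usual Hölder norm of order $\alpha$ by $H$.

**Corollary 5** *The lower bounds in Theorem 3 hold for every $\alpha>1/2$.*

Since $(\alpha+\beta)/(2\alpha+1)<1/2$ whenever $\beta<1/2$, no finite degree of smoothness of $g$ restores the root n rate for sorted data when $\beta\le 1/2$.

## 3 Examples

### 3.1 Latent Means From Sequential Binomial Data

Let $y_t=I(w_t>x_t)$, where the $w_t\in[0,1]$ are iid with a bounded density and $w_t$ is independent of $(\mathcal F_{t-1},x_t)$. Here $w_t$ could be willingness to pay and $x_t$ a bid. Condition 4 holds with $\alpha=1$, and $\theta=E(w)$.

Consider a randomized up-and-down design. With probability $c$ the next bid is uniform. Otherwise it is drawn from a density on $[0,1]$ that is shifted above the last bid after a yes and below it after a no. If these densities share a Lipschitz constant and depend only on the last bid and response, then Conditions 2 and 3 hold with $\beta=1$. The bids form a uniformly ergodic Markov chain, which gives Condition 5. By Theorem 1, if $\sigma^2>0$ then $\hat\theta\pm1.96\sqrt{3\hat\sigma^2/(2n)}$ is an asymptotic 95% confidence interval. Computing it requires no record of the design.

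### 3.2 Time Series With Feedback

Let $(x_t,y_t)$ be stationary and ergodic, and let Conditions 1 through 4 hold with $\beta>1/2$ when conditioning on the infinite past. For example, $x_t$ could be a price that responds to all past sales and $y_t$ could be current sales. The ergodic theorem gives Condition 5, so Theorem 1 applies however slowly the dependence decays, and no long run variance needs to be estimated. Condition 1 does exclude serially correlated errors and the pure autoregression $x_{t+1}=y_t$.

## 4 Conclusion

Under Conditions 1 through 4, adaptively collected data can be sorted without losing the root n rate exactly when the sampling densities have Hölder exponent above $1/2$. Above that threshold the ordered data estimator works unchanged. At or below it, the order of arrival is needed for root n estimation even though it does not enter the likelihood, so a data release that shuffles the records can lose real information.

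Our bounds for sorted data with $\beta\le1/2$ match only up to logarithmic factors. We have not treated unbounded $y$ or multivariate $x$.

## Appendix A

Throughout, $n$ is large and $K$ denotes positive constants that depend only on $c,C,H,\alpha,\beta,k$. Let $[\phi]_\gamma$ be the Hölder seminorm, $\|\phi\|_{(\gamma)}=\|\phi\|_\infty+[\phi]_\gamma$, and $\mathcal D_j$ the partition of $[0,1]$ into $2^j$ equal intervals. For $\beta>0$, the set

$$\mathcal K=\{\phi:\ c/2\le\phi\le2C,\ [\phi]_\beta\le2H\}$$

is compact in the uniform norm.

Let $\eta$ be a Poisson process of points $(x,h,y)\in[0,1]\times(0,\infty)\times[-1,1]$ with intensity $dx\,dh\,Q(dy|x)$. For a function $G$, let $\eta(G)$ be the set of pairs $(x,y)$ from points with $h\le G(x)$. For nonrandom $G$ we use Mecke's formula: the locations $X$ of $\eta(G)$ satisfy $E\sum_{x\in X}\phi(x,X)=\int E\phi(x,X\cup\{x\})G(x)\,dx$.

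The first lemma is the coupling of Popov and Teixeira (2015).

**Lemma 6** *Under Conditions 1 and 2, the sample can be constructed from $\eta$ and an independent seed so that, as a set, it equals $\eta(G_n)$, where $G_t=\sum_{s\le t}\xi_sf_s$. Let $\mathcal G_t$ be generated by the seed and $(\xi_s,x_s,y_s)_{s\le t}$. Given $\mathcal G_{t-1}$, $\xi_t$ is standard exponential. Given $\mathcal G_t$, the points of $\eta$ above the graph of $G_t$ are Poisson with the original intensity.*

**Proof.** We use induction. Given $\mathcal G_{t-1}$, assign to each point above $G_{t-1}$ the time $(h-G_{t-1}(x))/f_t(x)$. These times form a unit rate Poisson process, with iid marks $(x,y)$ of law $f_t(x)\,dx\,Q(dy|x)$. Let $\xi_t$ be the first time and $(x_t,y_t)$ its mark. The claim about the remaining points is the lack of memory property. ■

The event $E_n=\{n/2\le\sum_t\xi_t\le2n\}$ has probability at least $1-2e^{-n/K}$. Under Condition 3 it implies $G_n/n\in\mathcal K$.

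For a finite set $S$ of pairs, let $N_S(x,z)$ count its locations in $(x,x+z]$, and define

$$\Delta(x,S)=\frac1k\int_0^{1-x}I\{N_S(x,z)<k\}\,dz,\qquad U(S)=\sum_{(x,y)\in S}(y-g(x))\,\Delta(x,S).$$

When $S$ is the sample, $\Delta(x_{[i]},S)=(x_{[i+k]}-x_{[i]})/k$, with $x_{[j]}=1$ for $j>n$. Let $U'$ be the mirror image of $U$, using spacings to the left. Every bound below for $U$ also holds for $U'$.

**Lemma 7** *Under Conditions 1, 2 and 4, with $S$ the sample, $E|\hat\theta_k-\theta-U(S)|\le K(\ln n/n)^\alpha$. The same bound holds for $\hat\theta-\theta-(U(S)+U'(S))/2$ with $k=1$.*

**Proof.** Let $d$ be the largest spacing, including those at $0$ and $1$. In $\sum_ig(x_{[i]})\Delta(x_{[i]},S)$, every spacing except the first $k$ is multiplied by an average of $k$ values of $g$, all taken within $kd$ of each point of that spacing. So this sum is within $H(kd)^\alpha+2kd$ of $\theta$. The $k$ terms omitted from $\hat\theta_k$ contribute at most $kd$.

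If $d>2/m$, one of $m$ equal subintervals is empty, which has probability at most $m(1-c/m)^n$. Taking $m=\lfloor cn/(3\ln n)\rfloor$ proves the first claim. Finally, $\hat\theta$ is the average of $\hat\theta_1$ and its mirror image. ■

For $\gamma>0$ put

$$\rho_n(\gamma)=\frac1n\sum_{j\ge0}2^{-j\gamma}\min\big(\sqrt{2^jn},\,n\big).$$

This is of order $n^{-1/2}$ if $\gamma>1/2$ and of order $n^{-\gamma}$ if $\gamma<1/2$.

**Lemma 8** *Assume Conditions 1 through 3, and let $0<\gamma\le\beta$, $f\in\mathcal K$ and $0<\delta\le\delta_0=c/(128C)$. Put $G^\pm=(1\pm\delta)nf$, $S^\pm=\eta(G^\pm)$, $S=\eta(G_n)$ and $A=E_n\cap\{G^-\le G_n\le G^+\}$. Then*

$$E\big[|U(S)-U(S^+)|\,I_A\big]\le K\big(\delta^{1-\gamma/\beta}\rho_n(\gamma)+\sqrt{\delta/n}\big).$$

**Proof.** We compare both $U(S)$ and $U(S^+)$ with $E[U(S^+)|\mathcal G_n]$. Note that $A\in\mathcal G_n$.

(i) *An inversion identity.* For $0\le l<k$ let

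$$a_l(\mu)=e^\mu\sum_{m=0}^{k-1-l}\frac{(-\mu)^m}{m!}.$$

Then $a_l(0)=1$ and $|a_l'(\mu)|\le e^{2\mu}$ for $\mu\ge0$. If $Z$ is Poisson with mean $\mu$ and $N\ge0$ is an integer, the binomial theorem gives

$$\sum_{l<k}a_l(\mu)P(N+Z=l)=\sum_{j+m\le k-1-N}\frac{\mu^j(-\mu)^m}{j!\,m!}=I\{N<k\}.\tag{5}$$

Define signed measures on $[0,1]$ by

$$\nu_{z,l}(\phi)=\sum_{(x,y)\in S^+}(y-g(x))\,I\{x+z\le1,\ N_{S^+}(x,z)=l\}\,\phi(x),$$

so that $U(S^+)=k^{-1}\sum_{l<k}\int_0^1\nu_{z,l}(1)\,dz$. Let $\mu_z(x)=\int_x^{x+z}(G^+-G_n)$ for $x\le1-z$, extended as a constant to the rest of $[0,1]$.

On $A$, given $\mathcal G_n$, the set $S^+\setminus S$ is a Poisson sample with intensity $G^+-G_n$. Its residuals have mean zero given its locations. For a point of $S$, the count $N_{S^+}(x,z)$ is $N_S(x,z)$ plus a Poisson variable with mean $\mu_z(x)$. Hence (5) gives, on $A$,

$$U(S)-E[U(S^+)|\mathcal G_n]=\frac1k\sum_{l<k}\int_0^1E\big[\nu_{z,l}(a_l\circ\mu_z-1)\,\big|\,\mathcal G_n\big]\,dz.\tag{6}$$

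The law of $\nu_{z,l}$ does not depend on the rule. We bound (6) using only this fact and the smoothness of $\mu_z$.

(ii) *Bounding (6).* Approximate $\phi$ by its values at the left endpoints of the intervals of $\mathcal D_j$ and telescope in $j$. This gives $|\nu(\phi)|\le\|\phi\|_{(\gamma)}\|\nu\|_*$, where

$$\|\nu\|_*=\sum_{j\ge0}2^{-j\gamma}\sum_{D\in\mathcal D_j}|\nu(D)|.$$

A Poisson variable with mean $\mu$ is below $k$ with probability at most $2^ke^{-\mu/2}$. By Mecke's formula, the expected number of atoms of $\nu_{z,l}$ in $D$ is therefore at most $Kn|D|e^{-cnz/4}$. Given the locations of $S^+$, its residuals are independent, centered and bounded. Thus

$$E|\nu_{z,l}(D)|\le K\min\big(\sqrt{n|D|},\,n|D|\big)e^{-cnz/8},\qquad E\|\nu_{z,l}\|_*\le Kn\rho_n(\gamma)e^{-cnz/8}.$$

On $A$ we have $0\le\mu_z\le4C\delta nz$ and $[\mu_z]_\beta\le6Hnz$. Since $[\phi]_\gamma\le(2\|\phi\|_\infty)^{1-\gamma/\beta}[\phi]_\beta^{\gamma/\beta}$, it follows that

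$$\|a_l\circ\mu_z-1\|_{(\gamma)}\le K\delta^{1-\gamma/\beta}\,nz\,e^{8C\delta nz}.$$

Because $8C\delta\le c/16$, the expected absolute value of (6) on $A$ is at most

$$K\delta^{1-\gamma/\beta}\,n\rho_n(\gamma)\int_0^1nz\,e^{-cnz/16}\,dz\le K\delta^{1-\gamma/\beta}\rho_n(\gamma).$$

(iii) *The conditional variance.* Observation $t$ has height $G_t(x_t)$, so on $A$ the set $S^-$ is determined by $\mathcal G_n$. Hence

$$E[I_A\mathrm{Var}(U(S^+)|\mathcal G_n)]\le E\big(U(S^+)-U(S^-)\big)^2.$$

Since $0\le\Delta(x,S^+)\le\Delta(x,S^-)$, the right side is at most the expected sum of $\Delta(x,S^-)^2$ over two groups of points. The first is $S^+\setminus S^-$. The second consists of the points of $S^-$ for which $(x,x+k\Delta(x,S^-)]$ contains a location of $S^+\setminus S^-$.

Now $S^+\setminus S^-$ is independent of $S^-$ and has intensity at most $K\delta n$, while $E\Delta(x,S^-)^r\le Kn^{-r}$ for $r\le4$. The two groups therefore contribute at most $K\delta n\cdot n^{-2}$ and $Kn\cdot\delta n\cdot n^{-3}$. Both are $O(\delta/n)$. ■

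The next lemma is the Poisson form of the iid results of Lewbel and Schennach (2007).

**Lemma 9** *Assume Condition 4 and $\beta>0$. Let $f\in\mathcal K$, $\sigma^2=\int v/f$, $b>0$ and $S=\eta(bnf)$. Then $\sqrt nU(S)\xrightarrow{d}N(0,(1+1/k)\sigma^2/b)$. For $k=1$, $\sqrt n(U(S)+U'(S))/2\xrightarrow{d}N(0,3\sigma^2/(2b))$. The statistic (3), computed from $S$ with the same factor $n/4$, converges in probability to $\sigma^2/b$.*

**Proof.** For interior $x$, $kbnf(x)\Delta(x,S)$ converges to a Gamma$(k)$ variable, with uniformly bounded moments. By Mecke's formula and dominated convergence, the mean of $n\sum_Sv(x)\Delta(x,S)^2$ tends to $(1+1/k)\sigma^2/b$.

Truncate the spacings at $n^{-1/2}$, which changes nothing outside an event of probability $O(n^{-2})$. Split $[0,1]$ into $\lfloor\sqrt n\rfloor$ equal blocks. Each block sum has second moment $O(1/n)$, and block sums three or more blocks apart are independent. So the sum converges in probability to the limit of its mean.

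Given the locations, $\sqrt nU(S)$ is a sum of independent centered terms that are uniformly $o_p(1)$, and the sum just studied is its variance. Lindeberg's theorem gives the first claim. The second follows in the same way, because the left and right spacings add up to a Gamma$(2)$ variable in the limit. The block argument also applies to (3), in which $(y_{[i+1]}-y_{[i]})^2$ has conditional mean $v(x_{[i]})+v(x_{[i+1]})+(g(x_{[i+1]})-g(x_{[i]}))^2$. Each of the first two terms contributes $\sigma^2/(2b)$ and the third is negligible. ■

**Proof.** (of Theorem 1) For continuous $\phi$, the quantity $n^{-1}\sum_t\phi(x_t)-n^{-1}\int\phi\,G_n$ is an average of martingale differences with bounded variances, so it tends to zero in probability. Thus $G_n/n$ has the weak limit in Condition 5. Since $\mathcal K$ is compact in the uniform norm, it is weakly closed and the two topologies agree on it. So the limit has a density $f\in\mathcal K$, and $\|G_n/n-f\|_\infty\xrightarrow{p}0$. In particular, $P(A)\to1$ in Lemma 8 for each $\delta$.

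Choose $\gamma\in(1/2,\beta)$. By Lemmas 7 and 8, the limit superior of $E[\sqrt n|\hat\theta_k-\theta-U(S^+)|I_A]$ tends to zero with $\delta$. Apply Lemma 9 with $b=1+\delta$ and let $\delta\to0$. The argument for $\hat\theta$ is the same.

For $\hat\sigma^2$, note that $S^-\subset S\subset S^+$ on $A$. A spacing of $S^-$ that contains no point of $S^+\setminus S^-$ contributes equally to (3) for $S$ and for $S^-$. Any other spacing, of length $d_i$, contributes between $0$ and $nd_i^2$ to each. With probability tending to one there are at most $3\delta n$ of the latter, and $E\sum_id_i^4\le Kn^{-3}$ over all spacings of $S^-$. By the Cauchy–Schwarz inequality the two statistics differ by $O_p(\sqrt\delta)$. Apply Lemma 9 with $b=1-\delta$ and let $\delta\to0$. ■

**Proof.** (of Theorem 2) For $\beta>0$, finitely many bands $[(1-\delta_0)f,(1+\delta_0)f]$ with $f\in\mathcal K$ cover $\mathcal K$. The corresponding events $A$ cover $E_n$. For each band, $EU(S^+)^2\le K/n$. Since $|U(S)|\le2$, Lemma 8 with $\gamma=\beta$ gives $E|U(S)|\le K\rho_n(\beta)$ uniformly over $\mathcal P_n$. Lemma 7 then gives the upper bounds. For $\beta=0$ the upper bound is trivial.

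No estimator improves on $n^{-1/2}$, because $\mathcal P_n$ contains the problem of estimating a binomial mean. It remains to prove the lower bound for $\beta<1/2$.

Let each $y_t$ be a fair sign, so $\theta=0$. Draw the first $\lfloor n/2\rfloor$ points uniformly. Call one of them *isolated* if no other such point, and neither endpoint, lies within $2/n$ of it. The expected number of isolated points is at least $n/K$. Draw the remaining $n_2$ points independently from

$$f(x)=1+\kappa n^{-\beta}\sum_{i\text{ isolated}}y_i\big[(1-n|x-x_i|)_+-1/n\big].$$

The tents have disjoint supports, so this density satisfies Conditions 2 and 3 for a small constant $\kappa$.

Only the isolated $y_i$ affect the design, so only they contribute to $EU(S)$. Fix an isolated $i$ and condition on all first stage data except $y_i$. The number of second stage points in $(x_i,x_i+z]$ is binomial, with success probability $p_\pm(z)$ when $y_i=\pm1$. We have

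$$p_+(z)-p_-(z)=2\kappa n^{-\beta}\Big[\int_0^z(1-nw)_+\,dw-z/n\Big].$$

This is nonnegative for $z\le1/2$, and larger $z$ make an exponentially small contribution to $E\Delta(x_i,S)$.

For $1/n\le z\le2/n$ the interval contains no first stage point, $p_+-p_-\ge n^{-1-\beta}/K$, and $np_\pm\in[1/2,4]$. In that range of $p$,

$$\frac{d}{dp}P\{\mathrm{Bin}(n_2,p)<k\}=-n_2P\{\mathrm{Bin}(n_2-1,p)=k-1\}\le-n/K.$$

Integrating over $z$ gives $E[y_i\Delta(x_i,S)]\le-n^{-1-\beta}/K$. Hence $EU(S)\le-n^{-\beta}/K$, and likewise for $U'$. Lemma 7 completes the proof. ■

**Proof.** (of the upper bounds in Theorem 3) Let $M=2^L$ be within a factor two of $n^{1/(2\alpha+1)}$. Let $T$ be the average over $D\in\mathcal D_L$ of the mean of $y$ in $D$, taken as zero if $D$ is empty. Write $N_D$ for the number of observations in $D$, $f_D$ for the average of $n^{-1}\sum_tf_t$ over $D$, and $\bar g$ for the step function of averages of $g$ over $\mathcal D_L$. For dyadic $D$ of level at most $L$, put

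$$\nu(D)=\sum_t\Big[I(x_t\in D)(y_t-\bar g(x_t))-\int_D(g-\bar g)f_t\Big].$$

Both $\nu(D)$ and $N_D-n|D|f_D$ are sums of martingale differences, with second moments at most $Kn|D|$.

For $D\in\mathcal D_L$, we have $\int_D(g-\bar g)=0$, so $|\int_D(g-\bar g)f_t|\le H^2M^{-1-\alpha-\beta}$. Each $N_D$ stochastically dominates a $\mathrm{Bin}(n,c/M)$ variable, so all exceed $cn/(2M)$ outside an event of probability $Me^{-cn/(8M)}$. When they do,

$$T-\theta=\frac1n\sum_{D\in\mathcal D_L}\frac{\nu(D)}{f_D}+\sum_{D\in\mathcal D_L}\nu(D)\frac{nf_D/M-N_D}{nN_Df_D}+O(M^{-\alpha-\beta}).$$

By the Cauchy–Schwarz inequality, the second sum contributes at most $KM/n=o(n^{-1/2})$ to the mean absolute error. In the first sum, $1/f_D$ changes by at most $K2^{-j\beta}$ between $D\in\mathcal D_j$ and its parent. Telescoping over levels therefore gives

$$R_n(T)\le K\Big(n^{-1/2}\sum_{j=0}^L2^{j(1/2-\beta)}+M^{-\alpha-\beta}\Big),$$

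which yields the three upper bounds. ■

**Proof.** (of the lower bounds in Theorem 3, and of Corollary 5) The bound $n^{-1/2}$ was noted above. Let $\beta\le1/2$ and $\alpha>1/2$, and take $y=\pm1$. Truncating $T$ to $[-1,1]$ and averaging over its randomization does not increase its error. So we may assume that $T$ is a symmetric function of the observations with $|T|\le1$.

We construct a prior $\mathsf A$ on adaptive experiments and a prior $\mathsf B$ on iid experiments. They give $T$ almost the same mean, but give $\theta$ different means.

(i) *The densities.* Let $M=2^L$ be the largest power of two with $M^{2\alpha+1}\le\kappa'n/\ln n$, for a small constant $\kappa'$. Let $\mathcal J=\{L\}$ if $\beta<1/2$ and $\mathcal J=\{j:L/2<j\le L\}$ if $\beta=1/2$. Put $J=|\mathcal J|$. Since $\alpha>1/2$,

$$\exp\{KMJ-n/(KMJ)\}=O(n^{-2})\quad\text{for every fixed }K.\tag{7}$$

Let $r=\lceil\alpha\rceil+2$. Fix a nonzero smooth $\psi$ with compact support in $(0,1)$ and $\int\psi=0$, whose derivatives of orders $0,\ldots,r$ are bounded by a small constant $\kappa$. For $\lambda=(j,m)$ with $j\in\mathcal J$ and $0\le m<2^j$, let $\psi_\lambda(x)=\psi(2^jx-m)$. There are at most $2M$ indices $\lambda$. For a vector of signs $u$ define

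$$f_u=1+\sum_\lambda2^{-j\beta}u_\lambda\psi_\lambda,\qquad p_u=\frac{1+f_u}2,\qquad\chi^u_\lambda=\frac{2^{j/2}\psi_\lambda}{4\sqrt{Jn}\,p_u}.$$

We have

$$|f_u(x)-f_u(x')|\le\kappa\sum_{j\in\mathcal J}2^{-j\beta}\min(2,2^j|x-x'|)\le K\kappa|x-x'|^\beta.$$

So for small $\kappa$, both $f_u$ and $p_u$ are densities with values in $[1/2,2]$ that satisfy Conditions 2 and 3. If $\beta>0$, they tend to one uniformly in $x$ and $u$.

For a bounded complex function $\phi$, define

$$F_u(\phi)=\sum_{y\in\{\pm1\}^n}\int T(x,y)\prod_{t=1}^np_u(x_t)\frac{1+y_t\phi(x_t)}2\,dx.$$

This is a polynomial in $\phi$. For real $\phi$ with $|\phi|\le1$, it is the mean of $T$ in the iid experiment with density $p_u$ and regression function $\phi$. Since $(|1+\phi|+|1-\phi|)/2\le1+|\phi|^2/2$, we always have

$$|F_u(\phi)|\le\exp(n\|\phi\|_2^2).\tag{8}$$

(ii) *The adaptive rule.* Fix $g$ with $\|g\|_\infty\le1/2$. The rule has one exploratory stage for each $j\in\mathcal J$, followed by a final stage. The stage sizes are multinomial, with probability $1/(2J)$ for each exploratory stage and $1/2$ for the final one. In the exploratory stages $x$ is uniform. After them, the rule computes

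$$W_\lambda=\prod_{t\text{ in stage }j}\Big(1+\mathrm i\,\tau_j\psi_\lambda(x_t)\frac{y_t}{1+y_tg(x_t)}\Big),\qquad\tau_j=\tfrac12\sqrt{2^jJ/n},\quad \mathrm i=\sqrt{-1}.$$

It draws independent signs, with $u_\lambda=\pm1$ having probability $\frac12(1\pm\frac12\operatorname{Im}W_\lambda)$, where $\operatorname{Im}W_\lambda$ is truncated to $[-2,2]$. It then samples the final stage from $f_u$. Let $m(g)$ be the mean of $T$ in this experiment.

Let $\tilde m(g)$ be the same expression without truncation, so that the weights on $u$ may be negative. If $N_\lambda$ counts the stage $j$ observations in the dyadic interval of $\lambda$, then $1\le|W_\lambda|\le\exp(2\tau_j^2N_\lambda)$. Truncation thus requires some binomial count $N_\lambda$ to exceed twice its mean $n/(2J2^j)$. This has probability at most $2Me^{-n/(6JM)}$. The absolute values of the untruncated weights always sum to at most $\prod_\lambda|W_\lambda|\le e^{MJ/2}$. By (7),

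$$m(g)=\tilde m(g)+O(n^{-2})\quad\text{uniformly over }\|g\|_\infty\le1/2.\tag{9}$$

We now compute $\tilde m$. Put $\omega(u_\lambda,0)=1/2$ and $\omega(u_\lambda,\pm1)=\pm u_\lambda/(8\mathrm i)$. Then

$$\tfrac12\big(1+\tfrac12u_\lambda\operatorname{Im}W_\lambda\big)=\sum_{s_\lambda\in\{0,\pm1\}}\omega(u_\lambda,s_\lambda)\prod_{t\text{ in stage }j}\Big(1+\mathrm i\,s_\lambda\tau_j\psi_\lambda(x_t)\frac{y_t}{1+y_tg(x_t)}\Big).$$

Multiply over $\lambda$ and fix a term $(u,s)$. Bumps at the same level have disjoint supports. So the effect of this term is to replace the density $\frac12(1+yg)$ of each stage $j$ observation by

$$\tfrac12\Big(1+yg+\mathrm i\,y\,\tau_j\sum_ms_{jm}\psi_{jm}\Big).$$

The final stage has density $\frac12f_u(1+yg)$. Since $T$ is symmetric and the stage sizes are multinomial, we may replace the product of the stage densities by the $n$th power of their mixture. This is the only place where symmetry is used. The mixture is $\frac12p_u\{1+y(g+\mathrm i\sum_\lambda s_\lambda\chi^u_\lambda)\}$, and so

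$$\tilde m(g)=\sum_{u,s}\Big[\prod_\lambda\omega(u_\lambda,s_\lambda)\Big]F_u\Big(g+\mathrm i\sum_\lambda s_\lambda\chi_\lambda^u\Big).\tag{10}$$

We use (10) to define $\tilde m(g)$ for all bounded real $g$.

(iii) *The priors.* Let $e_\ell$ be the real trigonometric orthonormal basis on $[0,1]$, with angular frequencies $\zeta_\ell$. Under $\mathsf A$, let

$$g=\frac1{\sqrt{8n}}\sum_\ell\frac{Z_\ell\,e_\ell}{\sqrt{1+(\zeta_\ell/M)^{2r}}},\qquad Z_\ell\text{ iid }N(0,1).$$

If a smooth periodic function $\phi$ is written in this form, the sum of its squared coefficients $Z_\ell$ is $8n(\|\phi\|_2^2+M^{-2r}\|\phi^{(r)}\|_2^2)$.

Let $a$ be a real vector with Euclidean norm $|a|$, and let $0\le l\le r$. Disjoint supports within levels, and the Cauchy–Schwarz inequality across levels, give

$$\Big\|\sum_\lambda a_\lambda2^{j/2}\psi_\lambda^{(l)}\Big\|_2\le\kappa M^l\sqrt J\,|a|.$$

Also $|(1/p_u)^{(l)}|\le KM^l$. Leibniz's rule then yields

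$$\Big\|\Big(\sum_\lambda a_\lambda\chi^u_\lambda\Big)^{(l)}\Big\|_2\le K\kappa M^l|a|/\sqrt n.\tag{11}$$

For small $\kappa$, the linear map $\Gamma_u$ from $a$ to the coefficients of $\sum_\lambda a_\lambda\chi_\lambda^u$ is therefore a contraction. So $Z$ has the law of $\Gamma_uV+(\mathrm{Id}-\Gamma_u\Gamma_u^*)^{1/2}Z'$, with $V$ and $Z'$ independent and standard Gaussian. For every $u$ we may thus represent the prior $\mathsf A$ as

$$g=g_u^\circ+\sum_\lambda V_\lambda\chi_\lambda^u,\tag{12}$$

where $g_u^\circ$ is a centered Gaussian process independent of $V$.

Define $\mathsf B$ by drawing $u$ uniformly and then using (12), but giving the $V_\lambda$ the independent densities

$$\varphi(w)\big(1+\tfrac{\sqrt e}2u_\lambda\sin w\big),\tag{13}$$

where $\varphi$ is the standard normal density. These are densities because $\sqrt e<2$, and their means are $u_\lambda/2$. Under $\mathsf B$ the design is iid with density $p_u$.

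For a polynomial $P$ and a standard normal $V$, we have $EP(V+\mathrm is)=E[P(V)e^{\mathrm isV+s^2/2}]$. Moreover,

$$\sum_{s\in\{0,\pm1\}}\omega(u_\lambda,s)e^{\mathrm isV+s^2/2}=\tfrac12\big(1+\tfrac{\sqrt e}2u_\lambda\sin V\big).$$

Substituting (12) in (10) and applying these identities to each $V_\lambda$ gives the exact equality

$$E_{\mathsf A}\tilde m(g)=E_{\mathsf B}F_u(g).\tag{14}$$

(iv) *Restricting to admissible $g$.* Under $\mathsf A$, $\mathrm{Var}\,g^{(l)}(x)\le KM^{2l+1}/n$ for $l\le r-1$. On an interval $D$ of length $1/M$, we have $\sup_D|g^{(l)}|\le M\int_D|g^{(l)}|+\int_D|g^{(l+1)}|$. The triangle inequality for the sub-Gaussian norm and a union bound give

$$P\big(\|g^{(l)}\|_\infty>zM^{l+1/2}n^{-1/2}\big)\le KMe^{-z^2/K},\qquad0\le l\le\lceil\alpha\rceil.\tag{15}$$

The same bound holds under $\mathsf B$. Indeed, the derivatives of $g_u^\circ$ have smaller variances, the densities (13) are at most $2\varphi$, and the $l$th derivative of the sum in (12) is at most $KM^{l+1/2}n^{-1/2}\max_\lambda|V_\lambda|$.

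Let $\mathcal E$ be the event that $\|g\|_\infty\le1/2$ and Condition 4 holds. Take $z=K\sqrt{\ln n}$ in (15) and interpolate between derivatives. For small $\kappa'$, this shows that $\mathcal E^c$ has probability $O(n^{-2})$ under both priors. On $\{\|g\|_\infty\le1/2\}$ both integrands in (14) are bounded by 2.

Consider next $\{\|g\|_\infty>1/2\}$. By (15), its $\mathsf A$ probability is at most $KMe^{-n/(KM)}$. By (8), (10) and (11), both integrands are at most $\exp(KM+n\|g\|_2^2)$. Given $u$, the density of $\mathsf B$ with respect to $\mathsf A$ is at most $2^{2M}$. Finally,

$$E_{\mathsf A}e^{2n\|g\|_2^2}=\prod_\ell\Big(1-\frac{1}{2\{1+(\zeta_\ell/M)^{2r}\}}\Big)^{-1/2}\le e^{KM}.$$

By the Cauchy–Schwarz inequality and (7), this event contributes $O(n^{-2})$ to each side of (14). Together with (9), we obtain

$$E_{\mathsf A}[m(g)I_{\mathcal E}]=E_{\mathsf B}[F_u(g)I_{\mathcal E}]+O(n^{-2}).\tag{16}$$

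(v) *Comparing the values of $\theta$.* On $\mathcal E$ both experiments belong to $\mathcal P_n$, so $m(g)$ and $F_u(g)$ are each within $R_n(T)$ of $\theta=\int g$. By symmetry, $E_{\mathsf A}[\theta I_{\mathcal E}]=0$. By (15) and the Cauchy–Schwarz inequality, $E_{\mathsf B}[\theta I_{\mathcal E}]=E_{\mathsf B}\theta+O(1/n)$. Hence (16) implies

$$2R_n(T)\ge|E_{\mathsf B}\theta|-O(1/n).$$

From (12) and (13), $E_{\mathsf B}\theta=\frac12\sum_\lambda E[u_\lambda\int\chi_\lambda^u]$. Fix all signs other than $u_\lambda$, and let $p_\pm\le2$ be the two resulting values of $p_u$. Averaging over $u_\lambda$ gives

$$E\Big[\frac{u_\lambda\psi_\lambda}{p_u}\Big]=\frac{\psi_\lambda}2\Big(\frac1{p_+}-\frac1{p_-}\Big)=-\frac{2^{-j\beta}\psi_\lambda^2}{2p_+p_-}\le-\frac{2^{-j\beta}\psi_\lambda^2}8.$$

Therefore

$$|E_{\mathsf B}\theta|\ge\frac{\|\psi\|_2^2}{64\sqrt{Jn}}\sum_{j\in\mathcal J}2^{j(1/2-\beta)}.$$

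The right side is of order $M^{1/2-\beta}/\sqrt n$ if $\beta<1/2$, and of order $\sqrt{\ln n/n}$ if $\beta=1/2$. Substituting $M\asymp(n/\ln n)^{1/(2\alpha+1)}$ completes the proof. ■

**Proof.** (of Theorem 4) Each bin count stochastically dominates a $\mathrm{Bin}(n,c/M)$ variable. By Chernoff's bound, every bin receives at least $q$ observations outside an event of probability at most $M\exp(-\ln^2n/K)$. When they all do, $(Mq)^{-1}\sum_tb_tg(x_t)$ is within $HM^{-\alpha}=o(n^{-1/2})$ of $\theta$. Otherwise it is within 2 of $\theta$.

Since $b_t$ is determined by $x_1,\ldots,x_t$, the sum $\sum_tb_t(y_t-g(x_t))$ is a martingale with bounded increments. Conditioning at step $t$ on $(\mathcal F_{t-1},x_t)$, its conditional variances add up to $\sum_tb_tv(x_t)\le Mq$. As $Mq/n\to c$, the mean squared error bound follows.

If $v$ is continuous, then $(Mq)^{-1}\sum_tb_tv(x_t)\xrightarrow{p}\int v$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives the limiting distribution. ■
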